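# Safety areas from one outbreak: the optimal margin in first-passage percolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an epidemic on $\mathbb Z^d$, $d\ge2$, in which a site becomes infected a random time after the first of its neighbours does. The delays are i.i.d. with an unknown law $F$, and the data are the infected sets $S_s$, $s\le t$, of a single outbreak. We construct sets $K$ from these data such that
$$P(K\cap S_{t+h}\neq\emptyset)\le\alpha$$
for every $F$, every $t$ and every horizon $h$.

We then find the cost of not knowing $F$, for laws with bounded mean residual life. For a region at distance $m$, our forecast is earlier than that of an observer who knows $F$ by at most a constant times $1+m\delta_t$, where
$$\delta_t=t^{-d/2}\ \text{ if } F(r)<\vec p_c,\qquad \delta_t=t^{-1}\ \text{ if } F(r)>\vec p_c .$$
Here $r$ is the infimum of the support of $F$ and $\vec p_c$ is the threshold of oriented percolation. In both cases, no valid method avoids the term $m\delta_t$.

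The main tool is a regularity theorem: the time constant is Lipschitz on a Wasserstein neighbourhood of $F$ if and only if $F(r)<\vec p_c$.

## 1 Introduction

Marrón and Tablar [16] asked for a region that an epidemic, observed up to time $t$, is unlikely to reach by time $t+h$. They treated $h=1$, in a model where each step enlarges the whole infected set by one random radius. A forecast for a spatial epidemic meets two further difficulties:

a) Different parts of the front advance at different rates, and the infection takes the fastest of many routes. Its speed is not an explicit function of the local law, and a small error about rare, short delays may be amplified.

b) The horizon $h$ may be much longer than the period $t$ that has been observed.

We address both in first-passage percolation with weights on the sites. Fix $d\ge2$.

- $i)$ The sites of $\mathbb Z^d$ carry i.i.d. delays $\tau_x$, with an unknown distribution function $F$ on $(0,\infty)$.
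- $ii)$ The time of a nearest-neighbour path $(x_0,\dots,x_k)$ is $\tau_{x_1}+\dots+\tau_{x_k}$. We write $T(A,K)$ for the least time of a path from $A$ to $K$, and $T(x)=T(0,x)$. A minimizing self-avoiding path is a geodesic.
- $iii)$ The infected set is $S_t=\{x:T(x)\le t\}$. The data are $\mathcal F_t=\sigma(S_s:s\le t)$.

**Remark 1.1.** A site $x\ne0$ is *exposed* at time $T^-(x)=\min_{y\sim x}T(y)$ and becomes infected at time $T(x)=T^-(x)+\tau_x$. Thus $\tau_x$ is a latent period, and it can be read from the data once $x$ is infected. In general $(S_t)$ is not Markov. We do not consider the dependent environments or the distant contacts discussed in [16].

**Remark 1.2.** Our safety areas are valid for every $F$. To measure their size we assume
$$c_F:=\sup_{s\ge 0:\,F(s)<1}E(\tau-s\mid\tau>s)<\infty. \tag{H}$$
This holds for bounded, exponential and gamma delays, and it implies an exponential tail.

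Our aim is to determine how early a valid forecast has to be because $F$ is unknown. By time $t$ there are about $t^d$ cases, which suggests a relative error $t^{-d/2}$ in the speed. We prove that this is the answer when $F(r)<\vec p_c$, in particular for continuous $F$. The reason is that all the nearly optimal routes to a target at distance $m$ together cover only $O(m)$ sites.

When $F(r)>\vec p_c$, the fastest routes are tied and fill a $d$-dimensional region. The data cannot exclude delays below $r$ that occur with frequency $t^{-d}$, and the infection could collect one of these every $t$ steps or so. The relative error is then $t^{-1}$ in every dimension.

Estimation from one realization of a lattice epidemic was studied for the contact process by Fiocco and van Zwet [13]. Pérez-Reche et al. [20] forecast invasions by fitting and simulating spatial models. We know of no earlier optimal margin for forecasts of first-passage growth.

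Cox and Kesten [10] proved that the time constant is continuous in $F$. Cerf and Dembin [8] and Can, Nakajima and Nguyen [7] proved Lipschitz dependence on the density of edges of infinite weight. Theorem 2.2 below keeps the weights finite and lets the whole law vary. Basdevant, Gouéré and Théret [2] found the exponent $1/d$ for rare zeros among constant weights. We obtain it throughout the flat-edge regime of Durrett and Liggett [12].

The proof uses the local modification method of van den Berg and Kesten [3], Russo's formula, and lattice-animal estimates [9, 17]. The last two were also combined in [7]. Nakajima [19] proved that the union of the exact geodesics has linear expected size. Lemma 3.4 is a version for nearly optimal paths that is uniform in the law.

We use the following notation.

- $|x|$ is the $\ell^1$ norm, $B(x,R)$ is the closed ball, $B(R)=B(0,R)$, and $O_m=\{x:|x|\ge m\}$.
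- $r=\inf\operatorname{supp}F$, so that $F(r)=P(\tau=r)$.
- $\vec p_c\in(0,1)$ is the critical probability of site percolation with steps $+e_1,\dots,+e_d$.
- $W(G,G')=\int_0^\infty|G(s)-G'(s)|\,ds$ is the Wasserstein distance. Neighbourhoods of $F$ are $W$-balls of laws on $[0,\infty)$.
- $\mu_G(x)=\lim_k E_GT(0,kx)/k$ is the time constant, extended to $\mathbb R^d$ by homogeneity and continuity.
- $A_t$ consists of $S_t$ and its neighbours, and $N_t=\#A_t-1$ is the number of sites exposed by time $t$.
- Positive constants $c,C$ may change from line to line. They may depend on $d$, $F$ and the chosen error probabilities, but not on $t$, $h$ or the target.

## 2 Main results

**Definition 2.1.** Let $K$ and $h$ be functions of the data. The set $K$ is a *safety area of level $\alpha$* for time $t+h$ if $P_F(K\cap S_{t+h}\ne\emptyset)\le\alpha$ for every $F$. For a fixed set $K$, a function $D$ of the data is a *safe date of level $\alpha$* if $P_F(T(0,K)\le D)\le\alpha$ for every $F$.

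The sets $S_t$ are finite by Lemma 3.1. List the sites other than $0$ as $v_1,v_2,\dots$ in order of exposure, breaking ties by a fixed order.

**Lemma 2.1.**

- $i)$ Given $\mathcal F_t$, the delays outside $S_t$ are independent. Those outside $A_t$ have law $F$. For $y\in A_t\setminus S_t$, the law of $\tau_y$ is $F$ conditioned on $\tau_y>t-T^-(y)$.
- $ii)$ Given $n=N_{t/3}$, the delays $\tau_{v_{n+1}},\dots,\tau_{v_{2n}}$ are i.i.d. with law $F$.

**Proof:** For a finite connected set $S\ni0$, let $T_S$ denote passage times from $0$ along paths in $S$. The event $\{S_t=S\}$ says that $T_S\le t$ on $S$, and that
$$\tau_y>t-\min_{x\in S,\,x\sim y}T_S(x)$$
for each neighbour $y\notin S$ of $S$. On this event, the data and the delays in $S\setminus\{0\}$ determine each other. This gives $i)$.

The neighbour that exposes $v_{j+1}$ is either $0$ or was exposed strictly earlier, because delays are positive. By induction, $v_{j+1}$ and $T^-(v_{j+1})$ are functions of $\tau_{v_1},\dots,\tau_{v_j}$. Hence the sequence $(\tau_{v_j})$ is i.i.d., and $N_{t/3}$ is a stopping time for it. This gives $ii)$. $\square$

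Fix $0<\beta<\alpha<1$ and put $n=N_{t/3}$. Let $F_n$ and $\tau_{\min}$ be the empirical distribution function and the minimum of the sample in $ii)$. Put $\lambda=2/\sqrt{\beta n}$. For $y\in[0,1]$, let $\psi(y)$ be the solution $u\in[0,1]$ of $u-\lambda(1-u)^{1/4}=y$.

Call the sample *complete* if all its sites belong to $S_t$. In that case define
$$\hat F(s)=\begin{cases}\min\{\psi(0),\ n^{-1}\log(2/\beta)\},&0\le s<\tau_{\min},\\ \psi(F_n(s)),&s\ge\tau_{\min}.\end{cases}$$
Otherwise let $\hat F$ be the unit mass at $0$. In both cases $\hat F$ is a function of the data.

Let $\hat T$ denote passage times for new i.i.d. delays with law $\hat F$. For $K$ disjoint from $A_t$ and $h\ge0$, put
$$R(K,h)=P_F(K\cap S_{t+h}\ne\emptyset\mid\mathcal F_t),\qquad \hat R(K,h)=P\big(\hat T(A_t,K)<h\mid\mathcal F_t\big).$$
The first quantity is the true risk, in the version given by Lemma 2.1. The second can be computed by simulation from the data.

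**Theorem 2.1.** *For every $F$ and $t$, with probability at least $1-\beta$,*
$$R(K,h)\le\hat R(K,h)\quad\text{for all }h\ge0\text{ and all }K\text{ disjoint from }A_t .$$
*Consequently, any such $K$ chosen from the data with $\hat R(K,h)\le\alpha-\beta$ is a safety area of level $\alpha$.*

**Proof:** We use the weighted band of Pyke and Shorack [21]. If $U_n$ is a uniform empirical distribution function, then $Z(u)=(U_n(u)-u)/(1-u)$ is a martingale with $EZ(u)^2=u/(n(1-u))$. The Birnbaum–Marshall inequality [5] states that $P(\sup|Z|/q>1)\le\int q^{-2}\,dEZ^2$ for positive nondecreasing $q$. For $q(u)=\lambda(1-u)^{-3/4}$, the right side is $2/(n\lambda^2)=\beta/2$.

Also, the least of $n$ uniform variables exceeds $n^{-1}\log(2/\beta)$ with probability at most $\beta/2$. By the quantile transformation, with probability at least $1-\beta$,
$$|F_n-F|\le\lambda(1-F)^{1/4}\ \text{ everywhere},\qquad F(s)\le n^{-1}\log(2/\beta)\ \text{ for } s<\tau_{\min}. \tag{1}$$
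On this event $F\le\hat F$. If moreover the sample is complete, then
$$0\le\hat F-F\le2\lambda(1-F)^{1/4},\qquad \hat F(s)\le n^{-1}\log(2/\beta)\ \text{ for } s<r. \tag{2}$$

The last site in $A_t$ of a path from $0$ to $K$ does not belong to $S_t$. Hence $T(0,K)>t+T(A_t,K)$. The variable $T(A_t,K)$ depends only on the delays outside $A_t$, and given the data these are i.i.d. with law $F$. When $F\le\hat F$, they can be coupled to exceed the simulated delays. The result follows. $\square$

To show that these areas are not too small, we need to know how passage times depend on the law. The next theorem is proved in the Appendix.

**Theorem 2.2.** *Let $F$ be a law on $(0,\infty)$ with finite mean.*

*a) Suppose $F(r)<\vec p_c$. There are a neighbourhood $\mathcal U$ of $F$ and constants $C,M_0$ such that*
$$|E_{G_0}T(A,K)-E_{G_1}T(A,K)|\le CM\,W(G_0,G_1) \tag{3}$$
*whenever $G_0,G_1\in\mathcal U$, $M\ge M_0$, $A\subset B(M)$ and $\log^2M\le\operatorname{dist}(A,K)\le M$. In particular,*
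$$|\mu_{G_0}(x)-\mu_{G_1}(x)|\le C|x|\,W(G_0,G_1)\quad\text{for all }x\in\mathbb R^d. \tag{4}$$

*b) If $F(r)\ge\vec p_c$, there is no neighbourhood of $F$ on which (4) holds, for any $C$.*

From now on,
$$\delta_t=t^{-d/2}\ \text{ if }F(r)<\vec p_c,\qquad \delta_t=t^{-1}\ \text{ if }F(r)\ge\vec p_c .$$
The construction of $\hat R$ does not require knowing which case holds.

**Theorem 2.3.** *Assume (H) and let $\eta>0$. There are a constant $C$ and events $\mathcal E_t\in\mathcal F_t$, with $\liminf_{t\to\infty}P(\mathcal E_t)\ge1-\beta$, on which*
$$R(K,h)\le\hat R(K,h)\le R\big(K,\,h+C(1+m\delta_t)\big)+\eta$$
*for all $h\ge0$ and all nonempty $K$ with $m:=\operatorname{dist}(A_t,K)\ge\log^3t$.*

**Proof:** By the shape theorem (P1) of the Appendix, $\#S_s$ is almost surely asymptotic to a positive multiple of $s^d$, and $A_s\subset B(Cs)$ for large $s$. The delays in $B(Cs)$ are eventually at most $C\log s$. Hence $S_s\subset A_s\subset S_{s+C\log s}$, and $N_s\sim\#S_s$.

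It follows that $N_{t/2}/N_{t/3}\to(3/2)^d>2$. So, for large $t$, the sites of the sample are exposed by time $t/2$ and infected by time $t$.

Let $\mathcal E_t$ be the event that the sample is complete, (1) holds, $n\ge ct^d$ and $A_t\subset B(C_0t)$. For suitable $c$ and $C_0$, it has the required probability. We take $t$ large, condition on $\mathcal F_t$ and work on $\mathcal E_t$. By (2) and the exponential tail,
$$W(F,\hat F)\le Ct^{-d/2}.$$
Put $M=\max\{m,C_0t\}$. Then $\log^2M\le m\le M$ and $M\delta_t\le C(1+m\delta_t)$. We claim that
$$E_FT(A_t,K)-E_{\hat F}T(A_t,K)\le C(1+m\delta_t). \tag{5}$$

If $F(r)<\vec p_c$, this follows from (3).

If $F(r)\ge\vec p_c$, then $r>0$. Let $\tilde F$ be the law of $\max\{\hat\tau,r\}$, where $\hat\tau$ has law $\hat F$. Then $F\le\tilde F\le\hat F$. By Lemma 3.5, passing from $F$ to $\tilde F$ changes the expected time by at most $CMt^{-d/2}$.

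Passing from $\tilde F$ to $\hat F$ changes the time by at most $r$ times the number of sites with $\hat\tau<r$ on a geodesic for $\hat\tau$. Each site has $\hat\tau<r$ with probability at most $Ct^{-d}$, by (2). Join the geodesic to the origin by a shortest lattice path. Lemmas 3.1 and 3.2 then bound the expected number of such sites by $C(1+M/t)$. This proves (5).

Choose a geodesic from $A_t$ to $K$, as a function of the delays outside $A_t$, that meets $A_t$ only at its first site $y$. Then $y\in A_t\setminus S_t$ and $T(0,K)\le T(y)+T(A_t,K)$. By Lemma 2.1 and (H), $E(T(y)-t\mid\mathcal F_t)\le c_F$.

Under the coupling used in Theorem 2.1, the variable
$$T(0,K)-t-\hat T(A_t,K)$$
is therefore nonnegative, with conditional mean at most $C(1+m\delta_t)$. Markov's inequality completes the proof. $\square$

The term $m\delta_t$ is necessary for every $F$ off the threshold, even if one only wants to know when the epidemic will leave a ball.

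**Theorem 2.4.** *Assume (H) and $F(r)\ne\vec p_c$, and let $\eta>0$. There are $c,C>0$ such that, for all large $t$ and all integers $m\ge C/\delta_t$, every safe date $D$ of level $\alpha$ for $O_m$ satisfies*
$$P_F\big(T(0,O_m)-D>c\,m\delta_t\big)\ge1-\alpha-\eta .$$

**Proof:** We use Le Cam's two-point method. Lemma 3.7 couples our outbreak with a second one, whose delays have another law $G$ and whose passage times are denoted by $T'$. With probability at least $1-\eta$, the two outbreaks give the same data up to time $t$ and
$$T'(0,O_m)\le T(0,O_m)-cm\delta_t .$$
On this event $D$ takes the same value for both, and $T(0,O_m)\le D+cm\delta_t$ implies $T'(0,O_m)\le D$. The last event has probability at most $\alpha$, because $D$ is also valid under $G$. $\square$

**Remark 2.1.** Our safe date for $K$ is $\hat D=t+\max\{h:\hat R(K,h)\le\alpha-\beta\}$, with no forecast issued if $K$ meets $A_t$. An observer who knows $F$ can use $D^*=t+\sup\{h:R(K,h)\le\alpha-\beta-\eta\}$. In the setting of Theorem 2.3,
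$$T(0,K)-\hat D\le\big(T(0,K)-D^*\big)+C(1+m\delta_t).$$
The first term comes from the randomness of the future and is present even when $F$ is known. The second is the cost of learning $F$, and Theorem 2.4 shows that its order cannot be reduced. This cost stays bounded up to distances of order $t^{d/2}$ below the threshold, and of order $t$ above it. No knowledge of the fluctuation exponents is needed.

The slower rate is a cost of validity. It does not affect point estimation at a fixed law.

**Corollary 2.1.** *For every $F$ satisfying (H),*
$$\sup_{|x|=1}|\mu_{F_n}(x)-\mu_F(x)|=O_P(t^{-d/2}).$$

**Proof:** The sample is complete with probability tending to one. Since $\beta$ in (1) is arbitrary, $W(F_n,F)=O_P(t^{-d/2})$. Apply (4) if $F(r)<\vec p_c$. Otherwise $F_n$ is supported in $[r,\infty)$ and $F_n(r)\to F(r)>0$ in probability, so Lemma 3.5 applies. $\square$

**Remark 2.2.** At $F(r)=\vec p_c$ we prove only the upper bound. We also do not treat forecasting when the delays sit on the edges, since they are then not determined by the infection times.

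## 3 Appendix

We use three known results. In oriented percolation, the *level* of $x$ is $x_1+\dots+x_d$. Let $\xi_j$ be the set of sites of level $j$ reached from $0$ by oriented paths whose sites, other than $0$, are open. *Survival* means that $\xi_j\ne\emptyset$ for all $j$.

**(P1)** Under (H), $T(x)=\mu_F(x)+o(|x|)$ almost surely as $|x|\to\infty$.

This is Boivin's theorem [6] for stationary ergodic edge weights with a moment of order greater than $d$. We apply it to the weights $(\tau_u+\tau_v)/2$, whose passage times differ from $T(x)$ by $(\tau_0-\tau_x)/2$. Lemma 3.1 shows that $\mu_F(x)\ge a|x|$ with $a>0$.

**(P2)** If $p<\vec p_c$, then $P_p(\xi_j\ne\emptyset)\le Ce^{-cj}$. See [1, 18].

**(P3)** If $p>\vec p_c$, there is $c>0$ such that $P_p(\text{survival},\ \#\xi_j<cj^{d-1})\to0$.

Indeed, the shape theorem for oriented percolation ([4, 11]; see [14] for site models) gives a nonempty open set $U$ in the hyperplane of level $1$ with the following property. Almost surely on survival, for large $j$, the set $\xi_j$ agrees on $jU$ with the set reached from all of level $0$. The latter contains the endpoints of the backward infinite open paths. These form an ergodic field of positive density, so the mean ergodic theorem gives (P3).

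The first lemma is a standard counting argument, as in [15].

**Lemma 3.1.** *There are $a>0$ and a neighbourhood of $F$ such that, for every law $G$ in it, every $x$ and every $k\ge1$,*
$$P_G(\text{some self-avoiding path of }k\text{ steps from }x\text{ has time}<ak)\le e^{-k}.$$
*In particular, $P_G(S_t\not\subset B(t/a))\le2e^{-t/a}$ and geodesics exist.*

*Suppose also that $F$ has finite mean, $A\subset B(M)$ and $\operatorname{dist}(A,K)\le M$, where $M\ge1$. Then any geodesic from $A$ to $K$ has expected length at most $CM$. The same holds if paths are confined to a cube containing $B(2M)$.*

**Proof:** Since $G(2a)\le F(3a)+W(G,F)/a$, we can arrange that $G(2a)\le(4de)^{-2}$. A path as in the statement has at least $k/2$ delays not exceeding $2a$. The probability is thus at most $(2d)^k2^k(4de)^{-k}=e^{-k}$. Summing over $k>t/a$ gives the bound on $S_t$.

The length of a geodesic is at most $T(A,K)/a+Z$, where $Z$ is the greatest length of such an exceptional path starting in $A$. We have $EZ\le C+\log\#A$ and $ET(A,K)\le M\,E_G\tau\le CM$. $\square$

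**Lemma 3.2.** *Mark sites independently, each with probability at most $p$. Let $\Gamma$ be any random finite connected set containing $0$, possibly depending on the marks, and let $Y$ be its number of marked sites. Then*
$$EY\le Cp^{1/d}E\#\Gamma+2\qquad\text{and}\qquad EY\le Cp^{1/(2d)}E\#\Gamma .$$

**Proof:** Let $0<q\le1$ and $\sigma=e(3/q)^dp$. Traversing a spanning tree of $\Gamma$ orders its marked sites as $x_1,\dots,x_Y$, with $\sum_i|x_i-x_{i-1}|\le2\#\Gamma$ and $x_0=0$. If $Y>2q\,\#\Gamma$, this sum is at most $Y/q$.

The expected number of $k$-tuples of distinct marked sites for which the sum is at most $k/q$ is bounded by
$$p^ke^k\Big(\sum_{x\in\mathbb Z^d}e^{-q|x|}\Big)^k\le\sigma^k .$$
If $\sigma\le1/2$, it follows that
$$EY\le2qE\#\Gamma+\sum_{k\ge1}k\sigma^k\le2qE\#\Gamma+4\sigma .$$
For small $p$, take $q=3(2ep)^{1/d}$ for the first inequality and $q=p^{1/(2d)}$ for the second. For $p$ bounded below, both follow from $Y\le\#\Gamma$. $\square$

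Put $\kappa=r+2$. For an integer $N\ge2$, put $b=r+1/N$ and $V=\#B(2N+1)$. The *inner sum* of a path is the sum of its delays with both endpoints omitted.

Call a site $z$ *slow* if every self-avoiding path in $B(z,N)$ from $z$ to a site at distance $N$ has inner sum at least $rN+\kappa+1$. Otherwise call it *fast*. This depends only on the delays in $B(z,N)$, and a fast site remains fast when delays are lowered.

**Lemma 3.3.** *If $F(r)<\vec p_c$, one can choose $N$ with $F(b)<1$, and a neighbourhood of $F$ on which*
$$P_G(z\text{ is fast})\le(4V)^{-2}\qquad\text{and}\qquad G(b)\ge c>0 .$$

**Proof:** Let $H_N$ be the event that a path as in the definition, starting from $0$, has inner sum less than $rN+\kappa+2$. We show that $P_F(H_N)\le Ce^{-cN}$. If $r=0$, this follows from Lemma 3.1 applied to the first $N-1$ steps.

If $r>0$, choose $\varepsilon_0>0$ with $F(r+\varepsilon_0)<\vec p_c$. Suppose that the path has $k\ge N$ steps and $j$ inner delays above $r+\varepsilon_0$. Then
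$$(k-1)r+j\varepsilon_0<rN+\kappa+2,$$
so $k-N$ and $j$ are bounded independently of $N$. Reflect the coordinates so that those of the endpoint are nonnegative. Exactly $(k-N)/2$ steps are then of the form $-e_i$.

Remove these steps, the $j$ sites and the two endpoints. A bounded number of pieces remains. One of them is an oriented path of at least $cN-1$ sites, all with delay at most $r+\varepsilon_0$. Now use (P2), and sum over the $2^d$ reflections and the starting points in $B(N)$.

Fix $N$ so large that $F(b)<1$ and $P_F(H_N)\le\frac12(4V)^{-2}$. The quantile coupling of $F$ and $G$ has $E|\tau_x-\tau'_x|=W(F,G)$. By Markov's inequality,
$$P_G(0\text{ is fast})\le P_F(H_N)+V\,W(F,G).$$
Finally, $G(b)\ge F(r+\frac1{2N})-2N\,W(F,G)$. A small enough neighbourhood therefore works. $\square$

We fix this $N$ and record two consequences.

*Chains.* A chain is a sequence $x_1,\dots,x_k$ with $|x_{i+1}-x_i|=2N+1$ and with the balls $B(x_i,N)$ disjoint. A path from $x_1$ that ends at distance at least $k(2N+1)$ contains a chain of $k$ sites: let $x_{i+1}$ be the site that follows its last visit to $B(x_i,2N)$. By independence,
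$$P_G(\text{some chain of }k\text{ sites from }x_1\text{ has at least }k/2\text{ fast sites})\le V^k2^k(4V)^{-k}=2^{-k}. \tag{6}$$

*Shortcuts.* Let $\pi$ be a self-avoiding path whose endpoints are at distance at least $2N$. Let $z_1,\dots,z_j$ be slow sites of $\pi$ with disjoint balls $B(z_i,N)$. Suppose that $\tau'\le\tau$ everywhere and that $\tau'\le b$ on these balls. Then some path $\pi'$ with the same endpoints satisfies
$$\tau'(\pi')\le\tau(\pi)-j\kappa, \tag{7}$$
where $\tau(\pi)$ denotes the time of $\pi$.

To see this, follow $\pi$ from $z_i$, forwards or backwards, until it first reaches distance $N$. This happens in at least one direction. The segment has inner sum at least $rN+\kappa+1$. Replace it by a shortest lattice path, whose inner sum for $\tau'$ is at most $(N-1)b\le rN+1$. The $j$ segments are disjoint, and erasing loops only saves time. If $\pi$ lies in a cube, so does $\pi'$.

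In the next lemma and the two proofs that follow it, all routes from $A$ to $K$ are self-avoiding and confined to a finite cube $\Lambda\supset B(2M)$. We write $T$ for the least time. No constant depends on $\Lambda$.

**Lemma 3.4.** *Under the hypotheses of Theorem 2.2 a), let $\mathcal N$ be the union of all paths from $A$ to $K$ whose time is less than $T+\kappa$. Then $E_G\#\mathcal N\le CM$, uniformly over $G$ in a neighbourhood of $F$.*

**Proof:** Put $m=\operatorname{dist}(A,K)$. Since $m\ge\log^2M_0$, we may assume that $m\ge2N$.

Let $\varrho_z$ be the greatest distance from $z$ reached by a lattice path that starts at $z$ and has all its other sites fast. By (6),
$$P_G(\varrho_z\ge L)\le Ce^{-cL}. \tag{8}$$
The event in (8) depends only on the delays in $B(z,L+N)$.

Let $\mathcal Z$ be the set of slow sites in $\mathcal N$. Take $v\in\mathcal N$ and a path $\pi$ through $v$ with time less than $T+\kappa$. If $\pi$ has a slow site, let $z$ be one nearest to $v$ along $\pi$. Then $z\in\mathcal Z$ and $|v-z|\le\varrho_z$. Otherwise, the first site $y\in A$ of $\pi$ satisfies $\varrho_y\ge m$ and $|v-y|\le\varrho_y$. Hence
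$$\#\mathcal N\le\sum_{z\in\mathcal Z}\#B(\varrho_z)+\sum_{y\in A}\#B(\varrho_y)\,\mathbf 1_{\{\varrho_y\ge m\}}. \tag{9}$$
By (8), the second sum has expectation at most $CM^de^{-c\log^2M}\le C$.

To treat the first sum, fix $z$. Replace each delay in $B(z,N)$ that exceeds $b$ by an independent draw from $G$ conditioned on $[0,b]$. The resulting configuration $\tau'$ has the original law conditioned on all delays in $B(z,N)$ being at most $b$. Its density with respect to the original law is therefore at most $G(b)^{-V}\le C$.

We have $\varrho_z(\tau')\ge\varrho_z(\tau)$. If $z\in\mathcal Z$, then (7) gives $T(\tau')<T(\tau)$, so every geodesic for $\tau'$ meets $B(z,N)$. Let $\gamma$ be a geodesic selected by a fixed rule. We obtain
$$E_G\big[\#B(\varrho_z);\ z\in\mathcal Z\big]\le C\,E_G\big[\#B(\varrho_z);\ \operatorname{dist}(z,\gamma)\le N\big]. \tag{10}$$

Let $\Gamma$ consist of the sites within distance $N$ of $\gamma$, together with a shortest lattice path from $0$ to the first site of $\gamma$. This set is connected, and $E_G\#\Gamma\le CM$ by Lemma 3.1.

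For each $L$, split $\mathbb Z^d$ into its residue classes modulo $2L+2N+1$. Within a class, the events $\{\varrho_z\ge L\}$ are independent. Apply the second inequality of Lemma 3.2 to each class and use (8). This gives
$$E_G\sum_{z\in\Gamma}\#B(\varrho_z)\le C\sum_{L\ge0}(L+1)^{d-1}(2L+2N+1)^d\,e^{-cL}\,E_G\#\Gamma\le CM .$$
Together with (9) and (10), this proves the lemma. $\square$

**Proof of Theorem 2.2 a):** Fix $v\in\Lambda$. Let $T_v^\infty$ be the least time among paths that do not pay $\tau_v$. Let $T_v^0$ be the least time, with $\tau_v$ omitted, among paths that do pay it. An empty minimum is $\infty$. Put $\Delta_v=(T_v^\infty-T_v^0)^+$. This variable is independent of $\tau_v$, and
$$T=\min\{T_v^\infty,\ T_v^0+\tau_v\}=T|_{\tau_v=0}+\min\{\tau_v,\Delta_v\}.$$

Let $G_u=(1-u)G_0+uG_1$. Differentiating the finite product measure, and using $\int\min\{s,\Delta\}\,G(ds)=\int_0^\Delta(1-G(s))\,ds$, we get
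$$\frac{d}{du}E_{G_u}T=\int_0^\infty\big(G_0(s)-G_1(s)\big)\sum_{v\in\Lambda}P_{G_u}(\Delta_v>s)\,ds. \tag{11}$$

If $\Delta_v>0$, then $T\ge T_v^0$. If also $\tau_v\le b<\kappa$, then $v\in\mathcal N$. The neighbourhood is convex, so Lemmas 3.3 and 3.4 give
$$\sum_vP_{G_u}(\Delta_v>0)\le\frac{E_{G_u}\#\mathcal N}{G_u(b)}\le CM .$$
Integrate (11) over $u\in[0,1]$ and let $\Lambda\uparrow\mathbb Z^d$. Monotone convergence gives (3). For (4), take $A=\{0\}$, $K=\{kx\}$ and $M=k|x|$ with $x\in\mathbb Z^d$, and let $k\to\infty$. $\square$

**Lemma 3.5.** *Let $G_0,G_1$ be supported in $[r,\infty)$, with $r>0$. Suppose that each has mass at least $p>0$ at $r$, and mean at most $\bar\tau$. Then, for finite $A$,*
$$|E_{G_0}T(A,K)-E_{G_1}T(A,K)|\le\frac{\bar\tau\operatorname{dist}(A,K)}{rp}\,W(G_0,G_1).$$

**Proof:** Only $s\ge r$ contributes to (11). If $\Delta_v>r$ and $\tau_v=r$, then every geodesic pays $\tau_v$. A geodesic pays at most $T/r$ delays. Hence
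$$p\sum_vP_{G_u}(\Delta_v>r)\le E_{G_u}T/r\le\bar\tau\operatorname{dist}(A,K)/r .$$
Integrate (11) and let $\Lambda\uparrow\mathbb Z^d$. $\square$

We now construct the faster outbreaks used in the lower bounds.

**Lemma 3.6.** *Assume (H) and $F(r)>\vec p_c$. Mark each site of delay $r$ independently with probability $\varepsilon$, and change the delays of the marked sites to $r/2$. Let $T'$ denote the new passage times. There is $c>0$, and for every $\eta>0$ there is $C$, such that*
$$P\big(T'(0,O_m)\le rm-cm\varepsilon^{1/d}\big)\ge1-\eta$$
*for all small $\varepsilon$ and all integers $m\ge C\varepsilon^{-1/d}$.*

**Proof:** Call a site open if its original delay is $r$, and let $\theta>0$ be the survival probability. The state of the first site of a path is always ignored. We first prove the following claim.

*For each $k$ there is $C_k$ such that, for small $\varepsilon$, with probability at least $\theta/2$, some open oriented path from $0$ of at most $C_k\varepsilon^{-1/d}$ steps contains $k$ marks.*

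This is trivial for $k=0$. Assume it for $k$, and put $L=\lceil C_k\varepsilon^{-1/d}\rceil$. We are free to increase $C_k$. Choose $J$ with $(1-\theta/2)^J\le\theta/4$, and consider the windows of levels $(2iL,(2i+1)L]$ for $1\le i\le J$.

By (P3) and Markov's inequality, with probability $\theta-o(1)$ the cluster of $0$ survives and has at least $cL^d$ sites in each window. Given the open sites, such a window contains no marked site of the cluster with probability at most $\exp(-cC_k^d)$. For large $C_k$ and small $\varepsilon$, all $J$ windows therefore contain one with probability at least $3\theta/4$.

In window $i$, take a marked site of the cluster of lowest level, if there is one. Test whether an open oriented path of at most $L$ steps from this site contains $k$ further marks. Given all levels up to that of the site, the test succeeds with probability at least $\theta/2$. Its outcome is determined before the next window starts.

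The probability that all $J$ tests are made and fail is thus at most $\theta/4$. With probability at least $\theta/2$, we find a path with $k+1$ marks and at most $(2J+2)L$ steps. This proves the claim.

Fix $k$ with $kr\theta/4\ge c_F+1$, and put $L=\lceil C_k\varepsilon^{-1/d}\rceil$. We build an oriented path from $0$ in cycles. From the current site, reveal successive levels until one of the following occurs, giving priority to the earlier item.

1. An open oriented path from the current site has $k$ marks. Follow it.
2. No open oriented path from the current site reaches the new level. Follow one to the preceding level, and take one more step to a closed site.
3. We have revealed $L$ levels. Follow an open oriented path to the last of them.

Make all choices by a fixed translation-invariant rule that uses only the open and marked states. The cycles are then i.i.d.

Let $X$ be the time of a cycle minus $r$ times its length. Always $X\ge-kr/2$. In case 1, which has probability at least $\theta/2$, we have $X=-kr/2$. In case 3, $X\le0$. In case 2, $X$ is at most $\tau-r$ for one delay $\tau$ conditioned on $\tau>r$. Therefore
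$$EX\le-kr\theta/4+c_F\le-1,\qquad EX^2\le C,$$
uniformly in $\varepsilon$.

By the Hájek–Rényi inequality, with probability at least $1-CL/m$ we have $X_1+\dots+X_j\le-j/2$ for all $j\ge m/L$. At least $m/L$ cycles are needed to reach level $m$. Stopping the last cycle at that level loses at most $k$ marks. Hence, with the same probability,
$$T'(0,O_m)\le rm-\frac{m}{2L}+\frac{kr}{2}.$$
The lemma follows when $m/L$ is large. $\square$

**Proof of Theorem 2.2 b):** Here $r>0$. Truncate $F$ and move a little mass to $r$. This gives a law $F'$ of bounded support, arbitrarily close to $F$, with the same $r$ and with $F'(r)>\vec p_c$. Clearly $\mu_{F'}(x)\ge r|x|$.

Let $G$ be the law obtained from $F'$ in Lemma 3.6, so that $W(G,F')\le r\varepsilon$. By (P1), $T'(0,O_m)/m\to\min_{|x|=1}\mu_G(x)$. By Lemma 3.6, this limit is at most $r-c\varepsilon^{1/d}$. Since $d\ge2$, letting $\varepsilon\to0$ contradicts (4). $\square$

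**Lemma 3.7.** *Assume (H) and $F(r)\ne\vec p_c$, and let $\eta>0$. There are $c,C>0$ with the following property. For all large $t$ there are a law $G$ on $(0,\infty)$ and a coupling of i.i.d. fields $\tau\sim F$ and $\tau'\sim G$ such that, for each integer $m\ge C/\delta_t$, with probability at least $1-\eta$:*

- *$i)$ the two outbreaks coincide up to time $t$;*
- *$ii)$ $T'(0,O_m)\le T(0,O_m)-cm\delta_t$.*

**Proof:** Put $\rho=\lceil t/a\rceil+1$. By Lemma 3.1, $A_t\subset B(\rho)$ with probability tending to one. On that event, $i)$ holds if the two fields agree on $B(\rho)$.

Suppose first that $F(r)>\vec p_c$. Use the coupling of Lemma 3.6 with $\varepsilon=c_1t^{-d}$. For small $c_1$, the ball $B(\rho)$ contains a mark with probability at most $\eta/4$. Since $T(0,O_m)\ge rm$, that lemma gives $ii)$.

Suppose now that $F(r)<\vec p_c$. Put $p=F(b)\in(0,1)$, and let $F_-$ and $F_+$ be $F$ conditioned on $(0,b]$ and on $(b,\infty)$. Define
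$$G=(p+\varepsilon)F_-+(1-p-\varepsilon)F_+,\qquad \varepsilon=c_1t^{-d/2}.$$
The $\chi^2$ divergence between the two product laws on $B(\rho)$ is
$$\Big(1+\frac{\varepsilon^2}{p(1-p)}\Big)^{\#B(\rho)}-1 .$$
For small $c_1$, we can thus couple the fields on $B(\rho)$ so that they agree with probability at least $1-\eta/4$.

We couple them independently outside $B(\rho)$, in such a way that whole balls are lowered. Let $(I_v)_{v\notin B(\rho)}$ be i.i.d. Bernoulli$(p)$. Independently, *select* each $z\notin B(\rho+N)$ with probability $\varepsilon'$, where
$$Vp^{-V}\frac{\varepsilon'}{1-\varepsilon'}=\varepsilon .$$
Thus $\varepsilon'\ge c\varepsilon$. Put $I'_v=1$ if $I_v=1$ or if $v$ lies within distance $N$ of a selected site, and $I'_v=0$ otherwise.

The field $I'$ has the same law given that $z$ is selected as it has given that $z$ is not selected and $I\equiv1$ on $B(z,N)$. The second condition has probability at least $(1-\varepsilon')p^V$. So, for any event $H$ determined by $I'$,
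$$P(z\text{ is selected},\ H)\le\frac{\varepsilon'}{1-\varepsilon'}\,p^{-V}P(H).$$
Also $I_v$ is independent of $(I'_w)_{w\ne v}$. Summing over $z\in B(v,N)$, we obtain
$$P\big(I'_v=1\mid I'_w,\ w\ne v\big)\le p+\varepsilon .$$
By revealing the sites one at a time, we can therefore construct an i.i.d. Bernoulli$(p+\varepsilon)$ field $I''\ge I'$.

Take further independent variables $\tau_v^-\sim F_-$ and $\tau_v^+\sim F_+$. Let $\tau_v$ be $\tau_v^-$ if $I_v=1$ and $\tau_v^+$ otherwise. Define $\tau'_v$ from $I''_v$ in the same way. The two fields have the required laws. Outside $B(\rho)$ we have $\tau'\le\tau$, and $\tau'\le b$ on $B(z,N)$ for every selected $z$. The selection is independent of $\tau$.

Take a geodesic for $\tau$ from $0$ to $O_m$. Since $m\ge C/\delta_t\ge Ct$, we may assume that $m\ge2(\rho+N+1)$. After its last visit to $B(\rho+N)$, the geodesic contains a chain of $k=\lfloor m/(4N+2)\rfloor$ sites. Summing (6) over the possible first sites shows that at least half of these are slow, with probability at least $1-Cm^d2^{-k}$.

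Given $\tau$, each of these slow sites is selected independently with probability $\varepsilon'$. The mean number selected is at least $k\varepsilon'/2\ge cm\delta_t$. If $m\delta_t$ exceeds a large constant, Chebyshev's inequality shows that at least half of this mean is attained with probability at least $1-\eta/4$.

When the fields also agree on $B(\rho)$, we have $\tau'\le\tau$ everywhere. Applying (7) to the selected slow sites gives $ii)$. $\square$
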